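# Batched Ridge Bandits: Optimal Rounds / Samples Tradeoffs and the Role of the Link Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the number of batches $B$ affects learning in a ridge bandit, whose mean reward is $f(\langle\theta,a\rangle)$ for an unknown direction $\theta\in\mathbb R^d$. For links that vanish to order $p$ at the origin, we find the number of samples needed for weak recovery up to a constant factor, for every $B$. It is $d^{\,p+1/\kappa_B}$ with $\kappa_B=\sum_{j<B}(p-1)^j$ when $p\neq2$, and $d^2B(d^{1/B}-1)$ when $p=2$. Hence $\Theta(\log\log d)$ batches match a sequential learner for every $p>1$ except the phase retrieval exponent $p=2$, which needs $\Theta(\log d)$. We also find the minimax regret for every horizon and every $B\geq 2$, up to logarithmic factors. Finally, we bound the tradeoff from both sides for arbitrary monotone links through a scalar recursion. The lower bounds hold for all policies, including those that choose their batch sizes adaptively.

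## 1 Introduction

In many interactive learning problems, running experiments in parallel is cheap and waiting for their outcomes is expensive. The theory of batched bandits asks how many rounds of feedback are needed. For multi-armed, linear and kernel bandits, very few rounds already give near-optimal regret (Perchet et al., 2016; Gao et al., 2019; Ruan et al., 2021; Ma et al., 2026). In these models a fixed design explores well, and feedback serves mainly to stop playing bad actions.

Nonlinear rewards in high dimension behave differently. If the link is flat at the origin, a random action reveals almost nothing, and each gain in correlation with the hidden direction makes later experiments more informative. Feedback then changes the cost of exploration itself. For $f(x)=|x|^p$ with $p\ge2$, a sequential learner finds a good action with about $d^p$ samples, while a non-adaptive one needs about $d^{p+1}$ (Rajaraman et al., 2024). To our knowledge, the tradeoff between these extremes was open, even for two batches.

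We settle it. The main task is to show that the value of a batch is governed by the *variation* of the link near the current overlap. The earlier lower bound uses the *size* of the link. It therefore also counts the part of the reward that the learner can already predict, and this overcount changes the exponent as soon as $B\ge2$.

## 2 Model, contributions, and related works

**Reward model ---** The unknown parameter is $\theta\in\mathbb S^{d-1}$. An action $a_i$ in the unit ball of $\mathbb R^d$ returns
$$y_i=f(\langle\theta,a_i\rangle)+\sigma\xi_i,$$
where $f:[-1,1]\to[-1,1]$ is the link, $\sigma\ge1$, and the $\xi_i$ are independent standard Gaussians.

**Batched policies ---** A $B$-batch policy interacts in $B$ rounds. At the start of each round it chooses the size of the batch, possibly zero, and all of its actions. It may use the earlier observations and an independent random seed. Its *budget* is a deterministic upper bound on the total number of actions. Computation is unrestricted.

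**Definition 1 (Weak recovery).** $N^\star(B)$ is the smallest budget of a $B$-batch policy that outputs $\hat a$ in the unit ball with $\mathbb P(|\langle\theta,\hat a\rangle|\ge1/2)\ge2/3$ for every $\theta$.

This quantity is also called the burn-in cost.

**Definition 2 (Regret).** With the infimum taken over $B$-batch policies that play $T$ actions,
$$R^\star(T,B)=\inf\sup_\theta\ \mathbb E\sum_{i\le T}\big(f(1)-f(\langle\theta,a_i\rangle)\big).$$

**High-dimensional regime ---** We assume that $d$ exceeds a sufficiently large constant. This constant, the constants $c,C>0$, and those hidden in $\asymp$ depend only on the parameters of Assumption 1 below. They never depend on $d,\sigma,T$ or $B$. In Theorem 3 they are absolute.

Our **main contributions** are:

- We determine $N^\star(B)$ up to a constant factor for all $B$ and all smooth links of order $p>1$ (Theorem 1).
- We determine $R^\star(T,B)$ for these links up to a factor $\log d\log T$ (Theorem 2).
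- We give a lower bound for every measurable link and a corresponding algorithm for every monotone link (Theorem 3). They agree up to logarithms under a mild condition at the origin.

**Other related works ---** The closest work is Rajaraman et al. (2024), which studies the burn-in cost of sequential and non-adaptive policies. Its lower bound charges each action an amount of information $f(\langle\theta,a\rangle)^2$. Applied batch by batch, that argument gives $p$ in place of $p-1$ in $\kappa_B$. For phase retrieval it would show only that about $\log\log d$ batches are needed. Lattimore and Hao (2021) show that the sequential regret of bandit phase retrieval is $d\sqrt T$ up to logarithms. Arya and Song (2025) and Dey et al. (2026) study single-index bandits with covariates or arms supplied by the environment.

Our first algorithm is a noisy power method of the kind that Huang et al. (2021) use for polynomial bandits, built on the spherical gradient estimator of Flaxman et al. (2005). Lemma 3 is a bandit counterpart of the one-step improvement for large-batch correlation updates proved by Arnaboldi et al. (2024) for Gaussian inputs. What is new on this side is the optimal schedule.

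Lemmas 1 and 2 are inequalities of van Trees type (Gill and Levit, 1995). A round-by-round growth of information also underlies the query lower bounds for PCA of Simchowitz et al. (2018). Appendix C encodes the mistakes of an online predictor, a device familiar from private data analysis (Hardt and Rothblum, 2010).

## 3 Rounds / Samples tradeoffs

**Assumption 1 (Link of order $p$).** The link is continuously differentiable, even or odd, and $f(0)=0$. For some $p>1$ and $c_f,C_f>0$,
$$c_f\,x^{p-1}\le f'(x)\le C_f\,x^{p-1}\qquad\text{for all }x\in[0,1].$$

Write
$$r=p-1,\qquad \kappa_B=\sum_{j=0}^{B-1}r^j,\qquad 
\Gamma_B=\begin{cases}d^{1/\kappa_B}&\text{if }p\ne2,\\ B\,(d^{1/B}-1)&\text{if }p=2.\end{cases}$$

### 3.1 Weak recovery with $B$ batches

**Theorem 1 (Batched weak recovery).** Under Assumption 1, for every $B\ge1$,
$$N^\star(B)\asymp\sigma^2d^{\,p}\,\Gamma_B .$$

The upper bound is attained by a simple rule. Start from a uniformly random unit vector $u$. In each batch, draw independent uniform unit vectors $g_1,\dots,g_n$, play the pairs $(u\pm g_i)/2$, observe $y_i^\pm$, and update
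$$v=\frac1n\sum_{i=1}^n(y_i^+-y_i^-)\,g_i,\qquad u\leftarrow\frac{v}{\|v\|}.\tag{1}$$
The rule does not use $f$. Its batch sizes need only $d$, $\sigma$, $B$ and the parameters of Assumption 1.

### 3.2 Illustration of Theorem 1

Let $h=d\langle\theta,u\rangle^2$, which is of order one at initialization and of order $d$ at recovery. The proofs show that a batch of $\beta\sigma^2d^p$ actions can take $h$ to about $\beta h^{p-1}$, and that no policy does better. Table 1 lists the three resulting regimes.

| | One batch | $B$ batches | Sequential | Batches needed to match sequential |
|---|---|---|---|---|
| $1<p<2$ | $d^{p+1}$ | $d^{p+1/\kappa_B}$ | $d^2$ | $\frac{\log\log d}{\log(1/(p-1))}+O(1)$ |
| $p=2$ | $d^3$ | $d^2B(d^{1/B}-1)$ | $d^2\log d$ | $\Theta(\log d)$ |
| $p>2$ | $d^{p+1}$ | $d^{p+1/\kappa_B}$ | $d^p$ | $\frac{\log\log d}{\log(p-1)}+O(1)$ |

*Table 1: Order of $N^\star/\sigma^2$. "Matching" means within a sufficiently large constant factor.*

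**Subquadratic links ---** Small overlaps are cheap to improve, and the last batches use most of the budget.

**Quadratic links ---** Every doubling of the overlap has the same cost. The budget is spread evenly, and feedback is needed at every scale.

**Superquadratic links ---** Progress accelerates once it starts, and the first batches use most of the budget. For $f(x)=x^3$, one, two and three batches cost $d^4$, $d^{10/3}$ and $d^{22/7}$ samples.

### 3.3 Minimax regret

**Theorem 2 (Batched regret).** Under Assumption 1, let $B,T\ge2$ and
$$\rho=\sigma d\sqrt T+\sigma^2d^{\,p}\Big(\frac{T}{\sigma^2d^{\,p-1}}\Big)^{1/(1+\kappa_{B-1})}.$$
Then
$$c\min\{T,\rho\}\le R^\star(T,B)\le C\min\{T,\ \rho\log d\log T\}.$$
If $p=2$, we also have $R^\star(T,B)\ge c\min\{T,\sigma^2d^2\Gamma_{B-1}\}$.

With two batches, $\rho\asymp\sigma\sqrt{d^{p+1}T}$. With three or more, the first term of $\rho$ dominates once $T$ is large enough. Thus short horizons are the ones that need many batches.

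**Remark 1 (Phase retrieval).** Lattimore and Hao (2021) consider rewards $\langle\theta,a\rangle^2+\xi$, in the worst case over $\|\theta\|=\varrho\le1$. This is our model with $\sigma=\varrho^{-2}$ and regret multiplied by $\varrho^2$. For $T\ge d^2\Gamma_{B-1}$, take $\varrho^4=d^2\Gamma_{B-1}/T$. Theorem 2 then gives regret at least $c\,d\sqrt{T\,\Gamma_{B-1}}$. Any fixed number of batches therefore loses a power of $d$ in that formulation, however long the horizon is.

## 4 General link functions

We now drop Assumption 1. The link may be discontinuous and may depend on $d$. Let $\delta=d^{-1/2}$ and define
$$\omega(x)=\sup\big\{|f(s)-f(s')|:\ |s|,|s'|\le\min(x,1),\ |s-s'|\le\delta\big\}.$$
For a starting overlap $x>0$ and a number $n>0$, consider the nondecreasing sequence
$$x_0=x,\qquad x_t=\max\Big\{x,\ \omega(x_{t-1})\sqrt{\tfrac{n}{\sigma^2d}}\Big\}.\tag{2}$$
Let $n_B(x)$ be the infimum of the $n$ for which $x_B\ge1/8$.

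**Theorem 3 (General links).** Let $B\ge1$.

1. If $f$ is measurable and $N=N^\star(B)$ is finite, then $N\ge n_B(\Lambda\delta)/(9\Lambda^2)$, where $\Lambda=10\sqrt{\ln(2N+3)}$.
2. If $f$ is known and nondecreasing, and $n=n_B(\delta)$ is finite, then $N^\star(B)\le Cn\log^3n$. The policy uses at most $\min\{B,\log_2d\}$ batches.

Apart from logarithms, the two bounds differ only in the starting point. If $\Lambda\delta<1/8$, multiplying $n$ by $(\omega(\Lambda\delta)/\omega(\delta))^2$ makes up that difference in the first step of (2). Hence $N^\star(B)$ equals $n_B(\delta)$ up to logarithms whenever this ratio is polylogarithmic.

**Remark 2 (The size of the link does not determine the tradeoff).** Let $f(x)=\operatorname{sign}(x)\,[x]^p$, where $[x]$ rounds $|x|$ down to a power of two. Then $\omega(x)\asymp x^p$ on $[\delta,1]$, and up to logarithms
$$N^\star(B)=\sigma^2d^{\,p+1/(1+p+\dots+p^{B-1})}.$$
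This link is within a constant factor of $\operatorname{sign}(x)|x|^p$ everywhere. Yet its jumps make it polynomially easier for every fixed $B\ge2$.

## 5 Conclusions

The value of a round of feedback in a ridge bandit is set by the variation of the link at resolution $d^{-1/2}$. For smooth links this gives the optimal cost of weak recovery for every number of batches, and it singles out the quadratic link as the one that needs the most rounds. We have not removed the logarithmic gaps in Theorems 2 and 3. It also remains open whether an irregular link can be handled with the same number of batches when it is unknown.

## A Proof of the lower bounds in Theorems 1 and 2

### A.1 Preliminaries

**Standard estimates.** A coordinate $\gamma$ of a uniform unit vector satisfies $\mathbb E\gamma^2=1/d$ and, for $x\ge0$,
$$\mathbb P(\gamma\ge x)\le e^{-dx^2/2},\qquad \mathbb P(|\gamma|\ge3\delta)\ge c,\qquad \mathbb P(|\gamma|\le\delta/20)\le1/20.\tag{3}$$
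Assumption 1 gives
$$c(1-m^2)\le f(1)-f(m)\le C(1-m^2),\tag{4}$$
where the upper bound requires $m\ge0$ if $f$ is odd.

**Smooth experiments.** Let $\theta$ be uniform on the sphere, and let $\nabla$, $\operatorname{div}$ and $\Delta$ denote the spherical operators. We allow observations $y_i=\mu_i(\theta)+\sigma\xi_i$, where each $\mu_i$ is a $C^1$ function fixed at the start of its batch. The bandit is the case $\mu_i(\theta)=f(\langle\theta,a_i\rangle)$.

Let $\mathcal F_t$ be generated by the seed and the first $t$ batches. The posterior density given $\mathcal F_t$ is positive and $C^1$. Its logarithmic gradient at $\theta$ is
$$S_t=\sigma^{-1}\sum_{i\text{ in batches }1,\dots,t}\xi_i\nabla\mu_i(\theta).$$
Integration by parts shows that every $\mathcal F_t$-measurable Lipschitz tangent field $X$ satisfies
$$\mathbb E[-\operatorname{div}X\mid\mathcal F_t]=\mathbb E[\langle X,S_t\rangle\mid\mathcal F_t].\tag{5}$$
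Put $H_t=1+\mathbb E[\|S_t\|^2\mid\mathcal F_t]/d$, so that $H_0=1$. The noise in batch $t$ is independent of $(\theta,\mathcal F_{t-1})$. Therefore
$$\mathbb E[H_t\mid\mathcal F_{t-1}]=H_{t-1}+\frac1{\sigma^2d}\sum_{i\text{ in batch }t}\mathbb E\big[\|\nabla\mu_i\|^2\mid\mathcal F_{t-1}\big].\tag{6}$$

### A.2 From information to overlap

**Lemma 1.** Let $q\ge2$, and let $a_1,\dots,a_N$ be $\mathcal F_t$-measurable vectors in the unit ball. Set $\Psi(\theta)=(N^{-1}\sum_i|\langle\theta,a_i\rangle|^q)^{1/q}$. Then
$$\mathbb E[\Psi^2\mid\mathcal F_t]\le2qH_t/d.$$

*Proof.* We may assume $\Psi\not\equiv0$. On $\mathbb R^d$, the function $\Psi$ is a $1$-Lipschitz seminorm, so $\|\nabla\Psi^2\|\le2\Psi$. Off its kernel, the Euclidean Hessian of $\Psi^2$ is positive semidefinite and at most
$$2(q-1)\,\Psi^{2-q}\,\frac1N\sum_i|\langle\theta,a_i\rangle|^{q-2}a_ia_i^\top .$$
By Hölder's inequality its trace is at most $2(q-1)$. In particular $\nabla\Psi^2$ is Lipschitz. Since $\Psi^2$ is homogeneous of degree two,
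$$-\Delta\Psi^2\ge2d\,\Psi^2-2(q-1).$$
Write $u=\mathbb E[\Psi^2\mid\mathcal F_t]$. Equation (5) with $X=\nabla\Psi^2$ and Cauchy–Schwarz give
$$du-(q-1)\le\sqrt{du\,(H_t-1)}\le\tfrac12du+\tfrac12(H_t-1).$$
Hence $du\le2qH_t$. ∎

**Lemma 2.** Let $a$ be $\mathcal F_t$-measurable with $\|a\|\le1$. If $\mathbb P(1-\langle\theta,a\rangle^2\le\varepsilon)\ge1/8$ for some $\varepsilon\in(0,3/4]$, then
$$\mathbb EH_t-1\ge \frac{d}{256\,\varepsilon}.$$

*Proof.* Normalizing $a$ preserves the hypothesis, so take $\|a\|=1$. Set $\varphi=\langle\theta,a\rangle^2$, $s=1-\varphi$, $w(s)=\varepsilon/(\varepsilon+s)$ and $X=w\nabla\varphi$. We have
$$\Delta\varphi=2-2d\varphi,\qquad \|\nabla\varphi\|^2=4\varphi s,\qquad sw'\ge-w,\qquad sw\le\varepsilon.$$
It follows that
$$-\operatorname{div}X=2w(d\varphi-1)+4sw'\varphi\ge2(d-2)w\varphi-2,\qquad \|X\|^2\le4\varepsilon w\varphi.$$
By hypothesis $u:=\mathbb E[w\varphi]\ge1/64$. Equation (5) gives, for large $d$,
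$$du/2\le(d-2)u-1\le\sqrt{\varepsilon u\,\mathbb E\|S_t\|^2}.$$
Thus $\mathbb E\|S_t\|^2\ge d^2/(256\varepsilon)$. ∎

### A.3 A recursion for the information

**Proposition 1.** Consider a $b$-batch policy with budget $N=\beta\sigma^2d^p$. Suppose that, under the uniform prior, its output satisfies $\mathbb P(1-\langle\theta,\hat a\rangle^2\le\varepsilon)\ge1/4$ for some $\varepsilon\in(0,3/4]$. Then $b\ge1$ and
$$(C\beta)^{\kappa_b}\ge d/\varepsilon.$$
If $p=2$, then also $\beta\ge c\,\Gamma_b$.

*Proof.* **A first bound.** Let $\mathbb P_0$ be the joint law when all observations are pure noise. Under $\mathbb P_0$, the actions and the output are independent of $\theta$. The success probability is then at most $4/d$, and
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P)=\frac1{2\sigma^2}\,\mathbb E_0\sum_if(\langle\theta,a_i\rangle)^2\le C\beta.$$
Hence $b\ge1$, and Pinsker's inequality gives $\beta\ge c$. Since $\kappa_b\ge1$, constant factors in front of $(C\beta)^{\kappa_b}$ can be absorbed into $C$.

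**The case $r\le1$.** The actions of the first $t$ batches are $\mathcal F_{t-1}$-measurable. Pad them with zeros to length $N$ and form $\Psi$ with $q=2$. Summing (6), then using Jensen's inequality and Lemma 1, we get
$$\mathbb EH_t\le1+\frac{CN}{\sigma^2d}(\mathbb E\Psi^2)^r\le C\beta\,(\mathbb EH_{t-1})^r.$$
So $\mathbb EH_b\le(C\beta)^{\kappa_b}$, and Lemma 2 applies.

**The refinement for $r=1$.** Let batch $t$ have size $\beta_t\sigma^2d^2$, where $\beta_t$ is $\mathcal F_{t-1}$-measurable. Lemma 1, applied to each action, and (6) give
$$\mathbb E[H_t\mid\mathcal F_{t-1}]\le(1+C\beta_t)H_{t-1}.$$
Thus $H_t/\prod_{j\le t}(1+C\beta_j)$ is a supermartingale. Since $\sum_t\beta_t\le\beta$, the AM–GM inequality and Lemma 2 yield
$$d/256\le\mathbb EH_b\le(1+C\beta/b)^b.$$
For $d\ge256^2$ we have $d^{1/b}-1\le257\big((d/256)^{1/b}-1\big)$. Hence $\beta\ge c\,\Gamma_b$.

**The case $r>1$.** Rare large overlaps could now dominate (6), so we remove them. Fix a $C^1$ function $\chi$ with values in $[0,1]$ and $|\chi'|\le2$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Form $\Psi_t$ with $q=2p$ from the actions of batch $t$, padded to length $N$. Run the policy in the modified experiment
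$$\mu_i(\theta)=\chi\big(\Psi_t(\theta)/\lambda_t\big)\,f(\langle\theta,a_i\rangle),\qquad i\text{ in batch }t,$$
with deterministic thresholds $\lambda_t$ chosen below. The gradients vanish unless $\Psi_t\le2\lambda_t$. On that set,
$$\sum_{i\text{ in batch }t}\|\nabla\mu_i\|^2\le CN\big(\Psi_t^{2r}+\lambda_t^{-2}\Psi_t^{2p}\big)\le C_1N\lambda_t^{2r}.$$
Define
$$h_0=1,\qquad \lambda_t^2=2^{t+3}\,\frac{4p\,h_{t-1}}d,\qquad h_t=h_{t-1}+\frac{C_1N\lambda_t^{2r}}{\sigma^2d}.$$
By (6), $\mathbb EH_t\le h_t$ in the modified experiment. Lemma 1 and Markov's inequality then give $\mathbb P(\Psi_t>\lambda_t)\le2^{-t-3}$ there.

Couple the two experiments through the same $\theta$, seed and noise. They coincide unless a threshold is exceeded, which has probability at most $1/8$. The policy therefore succeeds in the modified experiment with probability at least $1/8$, and Lemma 2 gives $h_b\ge d/(256\varepsilon)$.

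On the other hand, $h_t\le C\beta\,2^{rt}h_{t-1}^r$. Since $r^b\le r\kappa_b$ and $\sum_t tr^{-t}<\infty$,
$$\log_2h_b\le\kappa_b\log_2(C\beta)+\sum_{t\le b}rt\,r^{b-t}\le\kappa_b\log_2(C'\beta).$$
This proves the claim. ∎

The lower bound of Theorem 1 is the case $\varepsilon=3/4$.

### A.4 From estimation to regret

Let $R$ be the regret of a $B$-batch policy averaged over the uniform prior. The first action alone shows that $R\ge c$. We may assume $R\le c_0T$ for a small constant $c_0$, since otherwise there is nothing to prove.

Let $I$ be uniform in $\{1,\dots,T\}$ and included in the seed. By (4) and Markov's inequality,
$$\mathbb P\big(1-\langle\theta,a_I\rangle^2\le\varepsilon\big)\ge3/4\qquad\text{for }\varepsilon=CR/T\le3/4.\tag{7}$$

**The first term of $\rho$.** The spherical gradient satisfies $\|\nabla\mu_i\|^2\le C_f^2(1-\langle\theta,a_i\rangle^2)$. By (4) and (6), $\mathbb EH_B-1\le CR/(\sigma^2d)$. Lemma 2 and (7) give
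$$R\ge c\,\sigma d\sqrt T.\tag{8}$$

**The second term of $\rho$.** Take $N=\lceil AR\rceil$ for a large constant $A$. Choosing $c_0$ small ensures $N\le T$. For $I'$ uniform in $\{1,\dots,N\}$, Markov's inequality gives
$$\mathbb P\big(1-\langle\theta,a_{I'}\rangle^2\le3/4\big)\ge3/4.\tag{9}$$
Let $\tau$ be the batch containing time $N$. The batches before $\tau$ contain fewer than $N$ actions. Together with the seed, they determine all actions up to the end of batch $\tau$. Put $\beta=R/(\sigma^2d^p)$. We claim that
$$(C\beta)^{\kappa_{B-1}}\ge dT/R.\tag{10}$$

Suppose first that $\mathbb P(\tau=B)\ge1/2$. Run only the batches before $\tau$, and output $a_I$ if $\tau=B$. This uses at most $B-1$ batches and budget $N$. By (7), it has accuracy $\varepsilon$ with probability at least $1/4$. Proposition 1 gives (10).

Otherwise $\mathbb P(\tau\le B-1)\ge1/2$. Run the batches before $\min\{\tau,B-1\}$, and output $a_{I'}$ if $\tau\le B-1$. By (9) and Proposition 1, $B\ge3$ and $(C\beta)^{\kappa_{B-2}}\ge d$. Using $\kappa_{B-1}=1+r\kappa_{B-2}$ and then (8),
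$$(C\beta)^{\kappa_{B-1}}\ge C\beta d^r=\frac{CR}{\sigma^2d}\ge\frac{c\,dT}R.$$
This gives (10) after enlarging $C$.

Multiplying (10) by $\beta$ yields $(C\beta)^{1+\kappa_{B-1}}\ge T/(\sigma^2d^{p-1})$, which is the required bound.

**The additional bound for $p=2$.** The action $a_{I'}$ can always be computed from at most $B-1$ batches with budget $N$. By (9) and Proposition 1, $R\ge c\,\sigma^2d^2\Gamma_{B-1}$. ∎

## B Proof of the upper bounds in Theorems 1 and 2

### B.1 One batch

**Lemma 3.** Let $1\le h\le d$ and $h'\ge h$, and let $A$ be a sufficiently large constant. Suppose that
$$\langle\theta,u\rangle^2\ge \frac h{400\,d},\qquad n\ge A\sigma^2d^p\,\frac{h'}{h^r}.$$
Then, with probability at least $1-C/(Ah')-C/d$, the overlap $m'=\langle\theta,v\rangle/\|v\|$ produced by (1) satisfies
$$1-m'^2\le\frac d{h'},\qquad m'^2\ge\frac{\min(h',d)}{2d}.$$
On the same event, $m'>0$ if $f$ is odd.

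*Proof.* Write $m=\langle\theta,u\rangle$, $\gamma=\langle\theta,g_1\rangle$, and
$$D(\gamma)=f\big(\tfrac{m+\gamma}2\big)-f\big(\tfrac{m-\gamma}2\big).$$
By rotational symmetry, $\mathbb Ev=\alpha\theta$ with $\alpha=\mathbb E[\gamma D(\gamma)]$. For $m,\gamma>0$,
$$D(\gamma)\ge f\big(\tfrac{m+\gamma}2\big)-f\big(\tfrac{|m-\gamma|}2\big)\ge c\,m^r\min(m,\gamma).$$
Indeed, the interval between the last two arguments has length $\min(m,\gamma)$, and its upper half lies above $m/2$.

The function $D$ is odd. Changing the sign of $m$ preserves $D$ if $f$ is odd and negates it if $f$ is even. By (3), $|\alpha|\ge c|m|^r/d$, and $\alpha>0$ if $f$ is odd. Consequently
$$n\alpha^2/\sigma^2\ge cAh'/d.\tag{11}$$

The centered summands $Z_i$ of (1) have covariance $\Sigma\preceq6\sigma^2I/d$, and $\mathbb E\|Z_i\|^4\le C\sigma^4$. By Chebyshev's inequality and (11),
$$|\langle\theta,v\rangle-\alpha|\le|\alpha|/2$$
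except with probability $C/(Ah')$.

The hypotheses imply $n\ge d$. The variable $\|\sum_iZ_i\|^2$ has mean at most $6\sigma^2n$ and variance at most
$$n\,\mathbb E\|Z_1\|^4+2n^2\operatorname{tr}\Sigma^2\le C\sigma^4n^2/d.$$
So $\|v-\alpha\theta\|^2\le12\sigma^2/n$ except with probability $C/d$. On both events,
$$\frac{1-m'^2}{m'^2}\le\frac{48\sigma^2}{n\alpha^2}\le\frac d{h'},$$
which implies the claims. ∎

**Iterating the lemma.** Suppose that $1=h_0\le h_1\le\dots\le h_b$ satisfies
$$b\le C\log d,\qquad \sum_t1/h_t\le C.\tag{12}$$
In batch $t$, use $\lceil A\sigma^2d^ph_t/\min(h_{t-1},d)^r\rceil$ pairs. By (3), the random start meets the hypothesis of Lemma 3 with probability at least $0.95$. For large $A$ and $d$, a union bound shows that all batches succeed with probability at least $0.9$.

### B.2 Schedules for weak recovery

Set $h_t=\min\{d,\beta_th_{t-1}^r\}$ and stop when $h_t=d$. The budget is at most $C\sigma^2d^p\sum_t\beta_t$, and the final squared overlap is at least $1/2$. Let $C_r=\sum_{j\ge0}j\min(r,1/r)^j$ for $r\ne1$.

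- **If $r=1$,** take $b=\min\{B,\lfloor\log_2d\rfloor\}$ and $\beta_t=d^{1/b}\ge2$. Then $h_b=d$ and $\sum_t\beta_t\le C\,\Gamma_B$.

- **If $r>1$,** take $\beta_t=2^{C_r+2-t}d^{1/\kappa_B}$, so that $\sum_t\beta_t\le C\,\Gamma_B$. Since $\sum_{j\le t}(j-1)r^{t-j}\le C_r\kappa_t$, the uncapped sequence satisfies $h_t\ge(2d^{1/\kappa_B})^{\kappa_t}$. This bound also gives $h_{t+1}/h_t=\beta_{t+1}h_t^{r-1}\ge1$, because $C_r+r^t\ge t r^{-t}+r^t$ and $C_r\ge\sum_{j\le t}jr^{-j}\ge t^2/(2r^t)$ imply $C_r+r^t\ge t$. The sequence reaches $d$ within $\min\{B,\lceil\log_2d\rceil\}$ steps.

- **If $r<1$,** take $b=\min\{B,\lceil\ln\ln d/\ln(1/r)\rceil\}$ and $\beta_t=2^{C_r-(b-t)}d^{1/\kappa_b}$. Since $\sum_{j<b}jr^j\le C_r$, the sequence reaches $d$ by step $b$. The choice of $b$ gives $\sum_t\beta_t\le Cd^{1/\kappa_b}\le C'\,\Gamma_B$. The $\beta_t$ increase and are all at least $d^{(1-r)/2}$.

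Condition (12) holds in each case. This completes the proof of Theorem 1. ∎

### B.3 Exploring and committing

The bound $R^\star\le2T$ is trivial, so we may assume $C\rho\log d\log T\le T$. Put
$$\beta=\frac{\rho}{\sigma^2d^p},\qquad h_\star=\frac{dT}\rho\ge d.$$
The two terms of $\rho$ give, respectively,
$$\beta d^r\ge h_\star,\qquad \beta^{\kappa_{B-1}}\ge h_\star.\tag{13}$$

Use $h_t=4\beta\min(h_{t-1},d)^r$ and stop when $h_t\ge h_\star$. Up to the first time it reaches $d$, this sequence equals $(4\beta)^{\kappa_t}$. One further step brings it to $4\beta d^r$. By (13), it stops within $B-1$ steps.

We check (12), considering steps up to the time $d$ is reached. If $r\ge1$, then $h_t\ge4^t$. If $r<1$, then (13) gives $\beta\ge d^{1-r}$, so $h_t\ge4d^{1-r^t}$. In both cases (12) holds.

One run thus uses $O(\rho\log d)$ actions. With probability at least $0.9$, it ends within distance $\eta=\sqrt{2\rho/T}$ of $\theta$. Distances are taken up to sign when $f$ is even.

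Perform $\lceil C\log T\rceil$ independent runs in the same batches. With probability at least $1-1/T$, more than half succeed. Select an output that is within $2\eta$ of more than half of the outputs, or any output if there is none. On the good event, the selected output is within $3\eta$ of $\theta$. Play it throughout the last batch. By (4), the regret is at most
$$C\rho\log d\log T+CT\eta^2+2\le C'\rho\log d\log T.$$
This completes the proof of Theorem 2. ∎

## C Proof of Theorem 3

### C.1 The lower bound

At most $N$ batches are nonempty and $n_B$ is nonincreasing in $B$, so we may assume $B\le N$. Treat the output as the single action of batch $B+1$. Set
$$K=2N+3,\qquad L=\Lambda/\sqrt{12},\qquad \eta=L\delta,\qquad n=9\Lambda^2N,$$
and note that $L^2\ge8\ln K$. Let $(x_t)$ be the sequence (2) started at $\Lambda\delta$.

We show that, under the uniform prior and with probability at least $1-K^{-8}$, every action $a$ of every batch $t$ satisfies $|\langle\theta,a\rangle|\le x_{t-1}$. A successful policy then forces $x_B\ge1/2$, which gives $n\ge n_B(\Lambda\delta)$.

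**An auxiliary predictor.** The following process is used only in the analysis. Start with $w=0$ and examine the actions in order. While $s\langle\theta-w,a_i\rangle>2\eta$ for some $s\in\{\pm1\}$, replace $w$ by $w+\eta sa_i$ and record the pair $(i,s)$. Let $w_i$ be the value of $w$ after action $i$ has been processed. Then $|\langle\theta-w_i,a_i\rangle|\le2\eta$.

Each update lowers $\|\theta-w\|^2$ by at least $3\eta^2$. After $M\ge1$ updates we therefore have $2\langle\theta,w\rangle\ge\|w\|^2+3M\eta^2$, and so
$$\langle\theta,w/\|w\|\rangle\ge\sqrt{3M}\,\eta.\tag{14}$$

Let $z_t=dx_{t-1}^2\ge\Lambda^2$ and $M_t=\lfloor z_t/(3L^2)\rfloor\ge4$. Call batch $t$ *bad* if one of its actions has $|\langle\theta,a\rangle|>x_{t-1}$, or if at least $M_t$ updates have occurred by its end.

**A change of measure.** Fix $t$ and a list $\mathcal D$ of at most $M_t$ pairs. There are at most $K^{M_t}\le e^{z_t/24}$ such lists. Let $E$ be the event that $t$ is the first bad batch and that the record at its end, truncated to length $M_t$, equals $\mathcal D$.

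Let $w_i^{\mathcal D}$ be obtained by applying the updates in $\mathcal D$ with index at most $i$. This vector depends only on the actions. Define a law $\mathbb Q$ with the same prior and policy, under which observation $i$ in a batch before $t$ has mean
$$f\big(\operatorname{clip}\langle w_i^{\mathcal D},a_i\rangle\big).$$
Here clipping is onto $[-x_{t-2},x_{t-2}]\cap[-1,1]$. For $t=1$ there are no such observations.

Under $\mathbb Q$, all actions up to the end of batch $t$ are independent of $\theta$. On $E$, either one of these actions has overlap larger than $x_{t-1}$ in absolute value, or the vector encoded by $\mathcal D$ satisfies (14) with $M=M_t$. By (3),
$$\mathbb Q(E)\le2(N+1)e^{-z_t/2}+e^{-3M_tL^2/2}\le Ke^{-3z_t/8}.$$

Let $b_i$ be the difference between the means of observation $i$ under $\mathbb P$ and under $\mathbb Q$. On $E$, the two arguments of $f$ lie in the clipping interval and differ by at most $2L\delta$. Hence $|b_i|\le3L\,\omega(x_{t-2})$, and
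$$V:=\sigma^{-2}\sum_{i\text{ before batch }t}b_i^2\le\frac{n\,\omega(x_{t-2})^2}{12\,\sigma^2}\le\frac{z_t}{12}.$$
For $t=1$ we simply have $V=0$.

Let $\ell=d\mathbb P/d\mathbb Q$ for the observations before batch $t$. Then $\ell^2e^{-V}$ is the Gaussian likelihood ratio for the doubled shifts $2b_i$, so its mean under $\mathbb Q$ is one. By Cauchy–Schwarz,
$$\mathbb P(E)=\mathbb E_{\mathbb Q}[\ell\,\mathbf 1_E]\le e^{z_t/24}\,\mathbb Q(E)^{1/2}.$$

Summing over $\mathcal D$, the probability that $t$ is the first bad batch is at most $\sqrt K\,e^{-5z_t/48}$. Since $z_t\ge100\ln K$, the sum over $t\le N+1$ is at most $K^{-8}$. ∎

### C.2 The upper bound

To exploit a jump of $f$, the learner must know its own overlap to precision $\delta$. We obtain this calibration from the same batch that improves the direction.

**Targets.** Let $n=n_B(\delta)$ and $L=\ln n$. Since $\omega\le2$, we have $n\ge\sigma^2d/256$. Put
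$$\Phi(x)=\omega(x)\sqrt{2n/(\sigma^2d)}.$$
With parameter $2n$, the sequence (2) started at $\delta$ reaches $1/8$ within $B$ steps. As $\Phi$ is nondecreasing, this forces $\Phi(x)>x$ on $[\delta,1/8)$.

Define $z_0=\delta$ and $z_t=\min\{1/8,\,2\Phi(z_{t-1})\}$. Until it reaches $1/8$, this sequence dominates (2) and at least doubles at each step. It therefore reaches $1/8$ at some step $b\le\min\{B,\log_2d\}$.

We maintain a vector $u_t$ with
$$\|u_t\|\le1/2,\qquad|\langle\theta,u_t\rangle-z_t|\le\delta,\tag{15}$$
starting from $u_0=0$.

**Calibration.** For $|s|\le1/2$, define
$$F(s)=\mathbb Ef(s+\gamma/2),\qquad\alpha(s)=\mathbb E[\gamma f(s+\gamma/2)].$$
Because $f$ is monotone, the difference $f(s+\gamma/2)-f(s'+\gamma/2)$ has the same sign for all $\gamma$. Splitting at $|\gamma|=2\sqrt L\,\delta$ and using (3) gives
$$|\alpha(s)-\alpha(s')|\le2\sqrt L\,\delta\,|F(s)-F(s')|+4n^{-2}.\tag{16}$$

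**One batch.** Assume (15) at step $t-1$. Choose a subinterval of $[-z_{t-1},z_{t-1}]$ of length at most $\delta$ across which $f$ increases by at least $\omega(z_{t-1})/2$. Let $s_\star$ be its midpoint. For a large constant $A$, play the $k=\lceil AnL^2\rceil$ actions
$$a_i=\frac{s_\star}{z_{t-1}}\,u_{t-1}+\frac{g_i}2,$$
where the $g_i$ are independent uniform unit vectors.

The offset $s=s_\star\langle\theta,u_{t-1}\rangle/z_{t-1}$ is within $\delta$ of $s_\star$. When $|\gamma|\ge3\delta$, the interval $[s-|\gamma|/2,\,s+|\gamma|/2]$ contains the chosen subinterval. Symmetry of $\gamma$, monotonicity of $f$ and (3) give
$$\alpha(s)\ge c\,\delta\,\omega(z_{t-1})\ge c'\sigma z_t/\sqrt n.\tag{17}$$

Compute $\bar y=k^{-1}\sum_iy_i$ and $v=k^{-1}\sum_iy_ig_i$. Their means are $F(s)$ and $\alpha(s)\theta$. Let $\eta=C\sigma\sqrt{L/k}$. Since $L\ge c\log d$, Chebyshev's inequality shows that, with probability at least $1-1/(10\log_2d)$,
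$$|\bar y-F(s)|\le\eta,\qquad\|v-\alpha(s)\theta\|\le\eta,\qquad|\langle\theta,v\rangle-\alpha(s)|\le\delta\eta.$$

We work on this event. Choose any $\hat s\in[-1/2,1/2]$ with $|F(\hat s)-\bar y|\le\eta$, and set
$$u_t=z_t\,v/\alpha(\hat s).$$
The policy aborts if this step is undefined or if $\|u_t\|>1/2$.

For large $d$ we have $n^{-2}\le\delta\eta$. By (16), both $|\alpha(\hat s)-\alpha(s)|$ and $|\langle\theta,v\rangle-\alpha(\hat s)|$ are then at most $C\sqrt L\,\delta\eta$. By (17),
$$\frac{\sqrt L\,\eta}{\alpha(s)}\le\frac{C}{z_t\sqrt A}.$$
Since $\delta\le z_t$, taking $A$ large gives $\alpha(\hat s)\ge\alpha(s)/2$. It follows that
$$|\langle\theta,u_t\rangle-z_t|\le\frac{C\delta}{\sqrt A}\le\delta,\qquad\|u_t\|\le2z_t+\frac C{\sqrt A}\le\frac12.$$
So (15) holds at step $t$.

**Conclusion.** All $b$ batches succeed with probability at least $0.9$. In the last one $z_b=1/8$, so $\eta\le\alpha(s)/2$, and the output $v/\|v\|$ has overlap at least $\sqrt3/2$. The budget is $bk\le Cn\log^3n$. ∎
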